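\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\dd{\,{\rm d}}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}

\begin{document}

\title{A short proof of the bias and mean square error expansions for entropy estimation using a ranked set sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Amini and Mahdizadeh (2015) on the bias and mean square error of the kernel entropy estimator in ranked set sampling. Their second order expansion in the empirical process is replaced by one estimate for the logarithm of a real random variable and a count of repeated indices. The remainders are bounded in full, for fixed as well as shrinking bandwidths. A sign and a truncation in the original statement are corrected, and its tacit conditions on the kernel are made explicit.
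\end{abstract}

\section{Introduction}

When units are expensive to measure but cheap to compare, the ranked set sampling (RSS) design of McIntyre (1952) uses the comparisons to decide which units to measure. With set size $k$ and $m$ cycles, it yields $n=mk$ independent observations $X_{[i]j}$, $i=1,\ldots,k$, $j=1,\ldots,m$, whose distributions depend only on the rank $i$. The multistage design of Al-Saleh and Al-Omari (2002) has the same structure, and simple random sampling (SRS) is the case $k=1$.

Kernel estimation of the entropy in SRS was analyzed by Joe (1989) and by Hall and Morton (1993). Chen (1999) treated kernel density estimators in RSS. Building on Joe's and Chen's work, Amini and Mahdizadeh (2015) introduced an entropy estimator for RSS. Their Theorem 1 expands its bias and mean square error (MSE) with remainder $O(n^{-3/2})$.

Their proof expands the estimator into single, double and triple integrals involving the empirical process, and takes expectations by a covariance lemma for that process. The order of the remainder is asserted without an estimate. To complete that argument one has to control the logarithm where the density estimate is small, and to bound the third and fourth order terms that arise when the expansion is squared.

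The proof given here needs neither the functional expansion nor the covariance lemma. Given one observation, the density estimate at that observation is a sum of independent bounded variables, and the observation's own contribution keeps the sum away from zero. The bias is read off from the mean and variance of this sum. The MSE is then the squared bias plus the variance, for which a first order approximation is enough. No smoothness of the density is used.

The tools are classical. Taylor expansion conditionally on the evaluation point was used in SRS by Sricharan et al.\ (2013), for split samples, and by Moon et al.\ (2018), for leave-one-out estimators. The exponential moment bound below is Bernstein's argument, and the variance step is the projection method of Hoeffding (1948). The contribution is their arrangement into a short and complete proof. No result of these papers is assumed.

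Section 2 defines the estimator, states the theorem and compares it with the original statement. Section 3 works out an example that checks the sign of the bias and the role of the bandwidth. The Appendix contains the whole proof.

\section{The estimator}

Let $X$ have density $f$ and distribution $F$ on $\mathbb{R}^p$, $p\geq1$, and let $S$ be a bounded Borel set with $F(S)>0$. The quantity to be estimated, assumed finite, is
\[H(X)=-\int_S\log f\dd F.\]
The observations $X_{[i]j}$ are independent, and $X_{[i]j}$ has distribution $F_{[i]}$. The ranking and the kernel $K$ satisfy the following conditions:
\begin{description}
\item (C1) $\frac1k\sum_{i=1}^kF_{[i]}=F$;
\item (C2) $K$ is a bounded symmetric probability density on $\mathbb{R}^p$, positive in a neighbourhood of the origin.
\end{description}
For a bandwidth $\gamma>0$, write $K_\gamma(t)=\gamma^{-p}K(t/\gamma)$ and define
\[f_n(t)=\frac1n\sum_{i,j}K_\gamma(t-X_{[i]j})I_D(X_{[i]j}),\qquad
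H_n=-\frac1n\sum_{i,j}I_S(X_{[i]j})\log f_n(X_{[i]j}).\]
Here $D$ is either $\mathbb{R}^p$ or $S$, according as the density estimate uses all observations or only those in $S$. Remark \ref{r1} explains why both are treated. A product with a vanishing indicator is read as zero. Let
\[\Delta_\gamma(x)=\E f_n(x)=\int_DK_\gamma(x-y)\dd F(y),\qquad H_\gamma=-\int_S\log\Delta_\gamma\dd F.\]

The function $\Delta_\gamma$ is continuous, being the convolution of a bounded and an integrable function. By (C2), it is positive on the compact support of the measure $I_S\dd F$. The points of $S$ outside this support form an $F$-null set, which we delete from $S$. Thus, for some $c\in(0,1]$,
\begin{equation}\label{c}
c\leq\Delta_\gamma(x)\leq1/c,\qquad x\in S.
\end{equation}

\subsection{Bias and MSE of the estimator}

The following lemma is the only place where the logarithm is expanded. We write $\|Z\|_2=(\E Z^2)^{1/2}$.

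\begin{lemma}\label{l1}
Let $\varepsilon,\delta\in(0,1]$ and $u=\mu+\eta_1+\cdots+\eta_N$, where $\mu$ is a constant and the $\eta_b$ are independent with mean zero. Suppose that
\[|\mu|\leq\varepsilon,\qquad|\eta_b|\leq\varepsilon,\qquad\Var(u)\leq\varepsilon,\qquad1+u\geq\delta\varepsilon.\]
Then, with constants depending only on $\delta$,
\[\E\log(1+u)=\mu-\tfrac12\Var(u)+O(\varepsilon^{3/2}),\qquad\|\log(1+u)-u\|_2=O(\varepsilon).\]
\end{lemma}
\noindent{\bf Proof} Given in the Appendix.

\medskip
To state the theorem, put $w(x,y)=I_S(x)I_D(y)K_\gamma(x-y)/\Delta_\gamma(x)$ and
\begin{align*}
{\cal A}(x)&=\int w(z,x)\dd F(z)+I_S(x)\log\Delta_\gamma(x),\\
{\cal B}(x,y)&=w(x,y)-\frac12\int w(z,x)w(z,y)\dd F(z).
\end{align*}

\begin{theorem}\label{t1}
Assume (C1) and (C2), fix $\gamma>0$ and let $n\to\infty$.
\begin{description}
\item (i) The bias satisfies
\[\E(H_n)-H(X)=(H_\gamma-H(X))-n^{-1}\alpha_1+O(n^{-3/2}),\]
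where
\[\alpha_1=\int{\cal B}(x,x)\dd F(x)-\frac1k\sum_{i=1}^k\iint{\cal B}(x,y)\dd F_{[i]}(x)\dd F_{[i]}(y).\]
\item (ii) The MSE satisfies
\[\E(H_n-H(X))^2=(H_\gamma-H(X))^2+\frac{\alpha_2-2\alpha_1(H_\gamma-H(X))}{n}+O(n^{-3/2}),\]
where
\[\alpha_2=\int{\cal A}^2\dd F-\frac1k\sum_{i=1}^k\left(\int{\cal A}\dd F_{[i]}\right)^2.\]
\item (iii) More generally, let $\gamma$ depend on $n$ so that $n\gamma^p\to\infty$ and \eqref{c} holds with a single $c$. Then both expansions hold with remainder $O((n\gamma^p)^{-3/2})$, where the constant depends only on $c$, $K$ and $H(X)$.
\end{description}
\end{theorem}
\noindent{\bf Proof} Given in the Appendix.

\begin{remark}\label{r1}\rm
Parts (i) and (ii) are Theorem 1 of Amini and Mahdizadeh (2015), with two necessary corrections.

First, their part (i) has $+n^{-1}\alpha_1$. The minus sign is the one that agrees with the cross term in their part (ii). Section 3 shows that $\alpha_1$ need not vanish.

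Second, their estimator is the one with $D=\mathbb{R}^p$, whereas their $\Delta_\gamma$, $H_\gamma$, $\alpha_1$ and $\alpha_2$ are exactly those with $D=S$. The two choices agree if $F(S)=1$. If $F(S)<1$ and $K$ is positive everywhere, then $\Delta_\gamma$ is strictly larger for $D=\mathbb{R}^p$. The two values of $H_\gamma$ then differ, and the mixed statement fails in its constant term. One must either keep the estimator and adjust the constants, or keep the constants and adjust the estimator. Theorem \ref{t1} covers both.
\end{remark}

\subsection{Conditions on the bandwidth and kernel}

Amini and Mahdizadeh (2015) list only symmetry, product form and moment conditions on $K$. Condition (C2) drops the product form and the second moment, and states boundedness and positivity explicitly. It holds for products of Gaussian densities and of symmetric piecewise linear densities that are positive at the origin, the two types of kernel they consider.

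Some such condition is needed for the statement to make sense. In SRS, all observations fall with positive probability in a subset of $S$ of arbitrarily small diameter. On this event $H_n$ is infinite if $K$ vanishes near the origin, and undefined if $K$ is negative there. If $K$ is not square integrable, $\alpha_1$ can be infinite.

For shrinking bandwidths, take $D=\mathbb{R}^p$ and suppose that $f$ is bounded, continuous and at least $c_0>0$ on $S$. Then $f\geq c_0/2$ within some distance $r>0$ of $S$, so
\[\frac{c_0}{2}\int_{|t|<r}K(t)\dd t\leq\Delta_\gamma(x)\leq\sup f,\qquad x\in S,\quad\gamma\leq1.\]
Hence part (iii) applies whenever $\gamma\to0$ and $n\gamma^p\to\infty$.

\section{An example}

This section is not used in the proof. Take $k=p=1$, $D=\mathbb{R}$ and $K$ uniform on $[-\sqrt3,\sqrt3]$. Let $S$ be a compact interval, and let $f$ be smooth and equal to a constant $f_0>0$ on a neighbourhood of $S$. For small $\gamma$, with $q=2\sqrt3\gamma f_0$, the definitions give
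\[H_\gamma=H(X),\qquad\alpha_1=F(S)\frac{1-q}{2q}>0.\]

Given that an observation equals $x\in S$, we have $f_n(x)/f_0=(1+N')/(nq)$ with $N'\sim{\rm Bin}(n-1,q)$. If $N\sim{\rm Bin}(n,q)$, then $\E g(1+N')=\E(Ng(N))/(nq)$ for every function $g$. So, with $V=N/(nq)-1$,
\[\E(H_n)-H(X)=-F(S)\,\E\big[(1+V)\log(1+V)\big].\]
Uniformly in $V\geq-1$, the expression in brackets is
\[V+\frac{V^2}{2}-\frac{V^3}{6}+\frac{V^4}{12}+O(|V|^5).\]
Here $\E V=0$ and $\E V^2=(1-q)/(nq)$. As $q\to0$ and $nq\to\infty$, the binomial moments also satisfy $\E V^3\sim(nq)^{-2}$, $\E V^4\sim3(nq)^{-2}$ and $\E|V|^5=O((nq)^{-5/2})$. Therefore
\[\E(H_n)-H(X)=-\frac{\alpha_1}{n}-\frac{F(S)+o(1)}{12(nq)^2}.\]

This confirms the sign in part (i). Moreover, for $\gamma=n^{-2/5}$, the rate recommended by Amini and Mahdizadeh (2015) when $p=1$, the remainder has exact order $n^{-6/5}$. The order $O(n^{-3/2})$ therefore does not extend to such bandwidths, which is why $\gamma$ is fixed in parts (i) and (ii).

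\section*{Appendix}

\noindent{\bf Proof of Lemma 1}
Since $e^t\leq1+t+t^2$ for $|t|\leq1$, we have $\E\exp(\pm\eta_b/\sqrt\varepsilon)\leq\exp(\Var(\eta_b)/\varepsilon)$. Multiplying gives $\E\exp(\pm u/\sqrt\varepsilon)\leq e^2$, so $\E|u|^s=O(\varepsilon^{s/2})$ for $1\leq s\leq8$. Considering the cases $u\geq-1/2$ and $u<-1/2$ separately, we get
\[\left|\log(1+u)-u+\frac{u^2}{2}\right|=\left|\int_0^u\frac{t^2}{1+t}\dd t\right|\leq|u|^3+(2u)^4\log\frac1{\delta\varepsilon}.\]
The right side has $L^2$ norm $O(\varepsilon^{3/2})$. Both claims follow, because $\E u^2=\Var(u)+\mu^2$ and $\|u^2\|_2=O(\varepsilon)$.
\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem 1}
It suffices to prove (iii). Relabel the observations as $Y_1,\ldots,Y_n$, with distributions $F_1,\ldots,F_n$. By (C1), $n^{-1}\sum_aF_a=F$. With $\varepsilon=\sup K/(cn\gamma^p)$, we have
\[0\leq w\leq n\varepsilon,\qquad\int w(x,y)\dd F(y)=I_S(x).\]
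In particular $\varepsilon\geq1/n$, and we may assume $\varepsilon\leq1$. Put
\[\eta_b(x)=\frac1n\left(w(x,Y_b)-\int w(x,y)\dd F_b(y)\right),\qquad u(x)=\sum_{b=1}^n\eta_b(x).\]
Then $u=f_n/\Delta_\gamma-1$ on $S$ and $u=0$ elsewhere, so
\begin{equation}\label{id}
-H_n=\frac1n\sum_{a=1}^n\Big[I_S(Y_a)\log\Delta_\gamma(Y_a)+\log(1+u(Y_a))\Big].
\end{equation}
We have $|\eta_b(x)|\leq\varepsilon$ and
\[v(x):=\Var(u(x))\leq\frac{\varepsilon}{n}\sum_b\E w(x,Y_b)\leq\varepsilon.\]
An observation in $S$ contributes $K(0)/(n\gamma^p)$ to its own density estimate, so $1+u(Y_a)\geq\delta\varepsilon$ with $\delta=c^2K(0)/\sup K$.

Given $Y_a=x$, the term $\eta_a(x)$ is constant and the other terms of $u(x)$ remain independent with mean zero. Their total variance lies between $v(x)-\varepsilon^2$ and $v(x)$. Applying Lemma \ref{l1} conditionally and integrating over $x$, we obtain
\begin{align}
\E\log(1+u(Y_a))&=\E\eta_a(Y_a)-\frac12\int v\dd F_a+O(\varepsilon^{3/2}),\label{mean}\\
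\|\log(1+u(Y_a))-u(Y_a)\|_2&=O(\varepsilon).\label{lin}
\end{align}

\medskip\noindent{\em The bias.}
Directly from the definitions,
\begin{align*}
\sum_a\E\eta_a(Y_a)&=\int w(x,x)\dd F(x)-\frac1k\sum_i\iint w(x,y)\dd F_{[i]}(x)\dd F_{[i]}(y),\\
nv(z)&=\int w(z,x)^2\dd F(x)-\frac1k\sum_i\left(\int w(z,x)\dd F_{[i]}(x)\right)^2.
\end{align*}
These match the two terms of ${\cal B}$, so
\[\frac{\alpha_1}{n}=\frac1n\sum_a\E\eta_a(Y_a)-\frac12\int v\dd F=O(\varepsilon).\]
Now \eqref{id} and \eqref{mean} give $\E(H_n)=H_\gamma-\alpha_1/n+O(\varepsilon^{3/2})$.

\medskip\noindent{\em The MSE.}
Let $\xi_{ab}=\eta_b(Y_a)-\int\eta_b\dd F_a$, so that $|\xi_{ab}|\leq2\varepsilon$. For $a\neq b$, this function of $(Y_a,Y_b)$ integrates to zero in either variable. Hence $\E(\xi_{ab}\xi_{a'b'})=0$ if some index occurs exactly once among $a,b,a',b'$. At most $3n^2$ quadruples remain, so
\begin{equation}\label{count}
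\E\left(\frac1n\sum_au(Y_a)-\int u\dd F\right)^2=\E\left(\frac1n\sum_{a,b}\xi_{ab}\right)^2\leq12\varepsilon^2.
\end{equation}
Since $\int u\dd F=n^{-1}\sum_b\int w(z,Y_b)\dd F(z)-F(S)$, it follows from \eqref{id}, \eqref{lin} and \eqref{count} that
\[-H_n=\frac1n\sum_a{\cal A}(Y_a)-F(S)+R,\qquad\|R\|_2=O(\varepsilon).\]
By independence, the average on the right has variance $\alpha_2/n$. The first term of ${\cal A}$ lies in $[0,n\varepsilon]$ and has $F$-mean at most one, so $\alpha_2/n\leq2\varepsilon+2(\log c)^2/n=O(\varepsilon)$. The Cauchy--Schwarz inequality therefore gives
\[\Var(H_n)=\frac{\alpha_2}{n}+O(\varepsilon^{3/2}).\]
Adding the squared bias,
\[(\E(H_n)-H(X))^2=(H_\gamma-H(X))^2-\frac{2\alpha_1}{n}(H_\gamma-H(X))+O(\varepsilon^{3/2}),\]
completes the proof.
\hfill$\Box$

\section*{References}
\begin{enumerate}
\item Al-Saleh, M.F. and Al-Omari, A.I. (2002). Multistage ranked set sampling. {\em Journal of Statistical Planning and Inference}, {\bf 102}, 273--286.
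\item Amini, M. and Mahdizadeh, M. (2015). Nonparametric estimation of the entropy using a ranked set sample. arXiv:1501.06117.
\item Chen, Z. (1999). Density estimation using ranked set sampling data. {\em Environmental and Ecological Statistics}, {\bf 6}, 135--146.
\item Hall, P. and Morton, S.C. (1993). On the estimation of entropy. {\em Annals of the Institute of Statistical Mathematics}, {\bf 45}, 69--88.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\em Annals of Mathematical Statistics}, {\bf 19}, 293--325.
\item Joe, H. (1989). Estimation of entropy and other functionals of a multivariate density. {\em Annals of the Institute of Statistical Mathematics}, {\bf 41}, 683--697.
\item McIntyre, G.A. (1952). A method for unbiased selective sampling, using ranked sets. {\em Australian Journal of Agricultural Research}, {\bf 3}, 385--390.
\item Moon, K.R., Sricharan, K., Greenewald, K. and Hero, A.O. (2018). Ensemble estimation of information divergence. {\em Entropy}, {\bf 20}, 560. arXiv:1601.06884.
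\item Sricharan, K., Wei, D. and Hero, A.O. (2013). Ensemble estimators for multivariate entropy estimation. {\em IEEE Transactions on Information Theory}, {\bf 59}, 4374--4388. arXiv:1203.5829.
\end{enumerate}
\end{document}
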